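\documentclass[12pt]{extarticle}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,fullpage,enumitem,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\dist}{\operatorname{dist}}
\newlist{thmsteps}{enumerate}{1}
\setlist[thmsteps]{label=\textbf{\upshape Step \arabic*:},leftmargin=*}

\title{Convex Metrical Task Systems\\ with and without Machine Learned Advice}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}\textbf{Abstract}\end{center}

An online algorithm with machine learned advice should do well when the advice is accurate, and should fall back to the best advice-free competitive ratio when it is not. Rao \cite{Rao} gave such a guarantee for uniform metrical task systems and asked what is possible in other metrics.

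We study task systems whose states are the points of $\R^d$ and whose tasks are convex, a setting known as chasing convex bodies and functions. Here even the advice-free ratio has been open. In Euclidean space it lies between the lower bound $\sqrt d$, proved by Friedman and Linial in 1993, and an upper bound of $O(d)$. We prove that it is $\Theta(d)$. No online algorithm is better than $d/200$ competitive, even if it is randomized and every request is an affine subspace. We deduce that the ratio is $\Theta(d)$ in \emph{every} $d$-dimensional normed space.

We also show that in any task system, advice with relative error $\eta_0$ is worth the same, up to a constant factor, as a promise that there are at most $\eta_0$ tasks. For convex tasks in Euclidean space, the optimal ratio with advice is therefore $\Theta(\sqrt{\eta_0})$ for $\eta_0\le d$ and $\Theta(d)$ for $\eta_0\ge d^d$. In between it is $\sqrt{d\log\eta_0}$ up to a factor $O(\sqrt{\log d})$.

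\newpage

\section{Introduction}

\subsection{Problem Statement}

In a metrical task system \cite{BLS}, an online algorithm pays to move between states and pays to process each task in the state it has chosen. We ask how the best competitive ratio depends on the error of an oracle that suggests states. A full answer must include the limit of large error, where the oracle is useless and the question becomes the classical one.

Our main subject is the \emph{convex} task system, in which the states form a $d$-dimensional normed space and the tasks are convex functions. Its best known special case is the convex body chasing problem of Friedman and Linial \cite{FL}, in which each task orders the algorithm into a convex set. Algorithms with ratio $O(d)$ are known \cite{AGGT,Sel}. To our knowledge, the best lower bound for large $d$ in Euclidean space has remained of order $\sqrt d$ since the problem was posed.

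We close this gap with a lower bound of $d/200$ (Theorem \ref{thm:main}), and we extend the linear bound to all norms (Theorem \ref{thm:norms}). The proof also gives lower bounds for each length of the input. We show that these translate into lower bounds for each level of prediction error, and that upper bounds translate in the same way (Theorem \ref{thm:horizon}). This determines the value of advice in Euclidean space, apart from a factor $O(\sqrt{\log d})$ at intermediate errors (Theorem \ref{thm:curve}).

\subsection{Definitions}

A \emph{task system} is a metric space $(S,\dist)$ together with a family of allowed \emph{tasks} $f:S\to[0,\infty]$, none identically infinite. Given a start state $x_0$ and tasks $f_1,\dots,f_T$, a \emph{schedule} $x_1,\dots,x_T$ costs
\[
\sum_{t=1}^T \big(\dist(x_{t-1},x_t)+f_t(x_t)\big).
\]
The least possible cost is $\OPT$, which we assume is attained. An online algorithm chooses $x_t$ after seeing $f_t$ and before seeing $f_{t+1}$. It is \emph{$c$-competitive} on a class of inputs if its expected cost is at most $c\cdot\OPT$ on each of them. Inputs do not depend on the algorithm's random choices.

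In a \emph{convex task system}, $S$ is a finite-dimensional real normed space and the tasks are the lower semicontinuous convex functions. To \emph{request} a nonempty closed convex set $K$ is to issue the task that is $0$ on $K$ and $\infty$ elsewhere. A \emph{flat} is a nonempty affine subspace. We write $|\cdot|$ for the Euclidean norm, and $\R^d$ carries this norm unless we say otherwise.

An \emph{oracle} supplies a predicted state $p_t$ with each task $f_t$. Following \cite{ACEPS}, its error is
\[
\eta=\sum_t \dist(p_t,o_t),
\]
where $o_1,\dots,o_T$ is an optimal schedule. The algorithm is told a positive integer $\eta_0$, and we call the input \emph{$\eta_0$-accurate} if $\eta\le\eta_0\cdot\OPT$ for some optimal schedule. Subject to this condition, the adversary chooses both the tasks and the predictions.

For a fixed task system we compare two quantities. Both are infima over randomized online algorithms, with the start state counted as part of the input.
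\begin{itemize}
\item $\alpha(\eta_0)$ is the best ratio with an oracle, on $\eta_0$-accurate inputs of any length.
\item $\rho(T)$ is the best ratio without an oracle, on inputs of at most $T$ tasks.
\end{itemize}

\subsection{Previous Work}

\subsubsection{Metrical Task Systems}

With $n$ states and arbitrary tasks, the deterministic ratio is $2n-1$ in every metric \cite{BLS}. The randomized ratio is $\Theta(\log^2 n)$ in the worst metric \cite{BCLL,BCR}.

For convex sets, Friedman and Linial \cite{FL} gave a competitive algorithm in the plane and the lower bound $\sqrt d$ in $\R^d$. The first finite ratio for all $d$ was $2^{O(d)}$, due to Bubeck, Lee, Li, and Sellke \cite{BLLS}. We will use two later results, both achieved by deterministic algorithms.
\begin{itemize}
\item Convex sets can be chased with ratio $d$ in every $d$-dimensional normed space (Sellke \cite{Sel}).
\item In $\R^d$, sequences of at most $T\ge2$ convex sets can be chased with ratio $O(\min\{d,\sqrt{d\log T}\})$ (Argue, Gupta, Guruganesh, and Tang \cite{AGGT}; Sellke \cite{Sel}).
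\end{itemize}
In $\ell_p^d$, Bubeck, Klartag, Lee, Li, and Sellke \cite{BKLLS} give lower bounds of order $\max\{\sqrt d,d^{1-1/p}\}$. For fixed $p$ this is linear only when $p=\infty$. They also show that nested sets in $\R^d$ can be chased with ratio $O(\sqrt{d\log d})$.

The next two lemmas collect standard facts, with their short proofs. The averaging argument appears in \cite{BGKPSS}, and the reduction from functions to sets appears in \cite{BLLS}.

\begin{lemma}\label{lem:mean}
In a convex task system, any randomized online algorithm with finite expected costs can be replaced by a deterministic one whose cost on each input is at most that expected cost. This holds with or without an oracle.
\end{lemma}

\begin{proof}
Move to $\E x_t$, which depends only on the input up to time $t$. Apply Jensen's inequality to the norm and to $f_t$.
\end{proof}

\begin{lemma}\label{lem:upper}
Every $d$-dimensional convex task system has a deterministic $3(d+1)$-competitive algorithm. In $\R^d$ we have $\rho(T)=O(\min\{\sqrt T,\sqrt{d\log T},d\})$ for $T\ge2$.
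\end{lemma}

\begin{proof}
Give $S\times\R$ the norm $(\|x\|^2+a^2)^{1/2}$. Replace each task $f_t$ by two requests, first its epigraph and then $S\times\{0\}$. The optimum at most doubles. Suppose a set chasing algorithm pays $P$ in total and answers the $t$-th epigraph with $(x_t,a_t)$. Then the schedule $(x_t)$ moves at most $P$, and its processing cost is at most $\sum_t a_t\le P/2$. So ratios for sets carry over to functions at the price of a factor $3$, one more dimension, and twice as many requests.

By the cited results, it remains to chase $T$ sets in Euclidean space with ratio $\sqrt T$. Always move to the nearest point of the requested set. Put $o_0=x_0$, $s_t=|x_t-x_{t-1}|$, $D_t=|x_t-o_t|$ and $\ell_t=|o_t-o_{t-1}|$. Projection onto a convex set containing $o_t$ gives $s_t^2+D_t^2\le(D_{t-1}+\ell_t)^2$. Hence $D_t\le\ell_1+\dots+\ell_t$, and
\[
\sum_t s_t^2\le\sum_t(2D_{t-1}\ell_t+\ell_t^2)\le\OPT^2 .
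\]
The Cauchy--Schwarz inequality gives $\sum_t s_t\le\sqrt T\cdot\OPT$.
\end{proof}

\subsubsection{Machine Learned Advice}

Lykouris and Vassilvitskii \cite{LV} analyzed caching in terms of the error of a predictor. Rao \cite{Rao} did the same for uniform task systems, with an oracle that predicts when each state becomes saturated. For an error of at most $\eta_0$ per phase he obtained the ratio $O(\min\{\sqrt{\eta_0},\log n\})$. A phase has optimal cost $\Theta(1)$, so his parameter, like ours, measures error per unit of optimal cost.

Antoniadis, Coester, Eli\'a\v{s}, Polak, and Simon \cite{ACEPS} introduced the state predictions that we use. They proved $\alpha(\eta_0)=O(\eta_0)$ in every task system. Christianson, Handina, and Wierman \cite{CHW} showed how to stay within a factor $1+\varepsilon$ of the advice in a convex task system while remaining $O_\varepsilon(d)$-competitive. Our lower bound shows that this dependence on $d$ is optimal. Coester, Tudose, and Turoczy \cite{CTT} recently studied a different oracle for task systems, which predicts dual solutions.

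\section{Results}

We begin by explaining why the classical adversary stops at $\sqrt d$ and how to get past it. We then prove the lower bound and draw its consequences for algorithms with advice.

\subsection{A Motivating Discussion}

This subsection is intuition only. The classical adversary fixes one coordinate at a time to $\pm1$. The algorithm pays $1$ for each coordinate, while OPT walks straight to the final corner of the cube and pays $\sqrt d$. The upper bounds quoted above show that nested inputs, and inputs of polynomial length, cannot do much better. A linear lower bound needs exponentially many requests, which suggests a recursion that gains a constant with each new dimension.

Suppose we have an adversary with ratio $C$ in coordinates $z$. Add a coordinate $y$ that controls the \emph{magnification} of this adversary. In each round we toss a coin, and at height $y$ we scale the old requests by $\delta(1+y)$ or by $\delta(1-y)$. The scale is affine in $y$, so flats remain flats. Wherever the algorithm stands before the toss, its expected scale is at least $\delta$. After $h^2$ rounds, however, one side of the coin leads by about $h$. By standing at the better of $y=1$ and $y=-1$, OPT saves a fraction of about $1/h$ of the total scale $\tau=\delta h^2$.

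Two effects work against this saving.
\begin{itemize}
\item OPT has to travel to $y=\pm1$. It can do so while it is moving a distance $\tau$ in the $z$ coordinates anyway. By the Pythagorean theorem, the relative overhead is about $1/\tau^2$.
\item The algorithm sees the coin and can flee toward a smaller scale during the round. The Pythagorean theorem helps it too, and its relative saving is about $(\delta C)^2$.
\end{itemize}
The product of these two losses is $C^2/h^4$. If $h$ is a large constant multiple of $C$, we can therefore choose $\delta$ so that both are well below $1/h$. The ratio is then multiplied by $1+\Omega(1/C)$, which is the constant gain we wanted.

The idea of raising a ratio by letting two hard subproblems compete at random is familiar from lower bounds for finite task systems \cite{BKRS}. Our order of play (an outward trip, a random comparison, and a return trip lengthened by the fluctuation) follows Bubeck, Coester, and Rabani \cite{BCR}. A split into large and small directions is used on the algorithmic side in \cite{BLLS}. The new ingredients here are the affine magnification, which runs the comparison with convex requests and one extra dimension, and the balance between the two Pythagorean losses.

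\subsection{A Linear Lower Bound}

\begin{theorem}\label{thm:main}
Let $m,b,d$ be positive integers with $mb\le d$. For every deterministic online algorithm in $\R^d$ there is a sequence of at most $(8d)^{2m}$ flats on which $\OPT\le1$ and the algorithm pays at least $m\sqrt b/200$.

In particular, no deterministic or randomized algorithm for chasing convex sets in $\R^d$ has competitive ratio below $d/200$.
\end{theorem}

Throughout the proof, all schedules start at the origin. Call a triple $(k,T,C)$ \emph{achievable} if, for every deterministic online algorithm that chases flats in $\R^k$, there is a sequence of at most $T$ flats such that
\begin{center}
the last flat is $\{0\}$, \quad $\OPT\le1$, \quad and the algorithm pays at least $C$.
\end{center}
It is equivalent to ask for $\OPT\le B$ and cost at least $CB$, for any fixed $B>0$. Indeed, rescaling the requests and the answers turns one online algorithm into another.

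The induction starts from the adversary of Friedman and Linial.

\begin{lemma}\label{lem:base}
For every positive integer $b$, the triple $(b,\,b+1,\,\sqrt b/2)$ is achievable.
\end{lemma}
\begin{proof}
For $i=1,\dots,b$, request the hyperplane on which the $i$-th coordinate equals $\pm1/(2\sqrt b)$, choosing the one farther from the algorithm. The algorithm pays at least $1/(2\sqrt b)$ each time. Then request $\{0\}$. The hyperplanes meet in a point of norm $1/2$, so $\OPT\le1$.
\end{proof}

Now suppose that $(k,T,C)$ is achievable with $C>0$. Let $A$ be a deterministic algorithm in $\R^{b+k}$, whose points we write as $(y,z)$ with $y\in\R^b$ and $z\in\R^k$.

Let $K=v+V$ be a flat in $\R^k$, where $V$ is a linear subspace, and let $\varphi:\R^b\to\R$ be affine. Define the \emph{lift}
\[
K[\varphi]=\{(y,z): z-\varphi(y)v\in V\}.
\]
This is a flat, and it does not depend on the choice of $v\in K$. It has three immediate properties.
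\begin{itemize}
\item If $u\in K$, then $(y,\varphi(y)u)\in K[\varphi]$ for every $y$.
\item If $(y,z)\in K[\varphi]$ and $\varphi(y)\ne0$, then $z/\varphi(y)\in K$.
\item The lift of $\{0\}$ is $\R^b\times\{0\}$.
\end{itemize}

Suppose that $A$ has served some requests and stands at a point $(y_0,0)$. We extend the input by a \emph{round of scale $\varphi$}, defined through an auxiliary algorithm $A'$ in $\R^k$. On request $K$, the algorithm $A'$ passes $K[\varphi]$ to a copy of $A$ that continues from the present history, and receives a point $(y,z)$. It answers $z/\varphi(y)$ if $\varphi(y)\ne0$, and otherwise the point of $K$ nearest the origin.

Since $A'$ is a deterministic online algorithm, achievability supplies a hard sequence $K_1,\dots,K_L$ for it, with $L\le T$ and $K_L=\{0\}$. The round consists of the requests $K_1[\varphi],\dots,K_L[\varphi]$. It leaves $A$ at a point with $z=0$, so another round can follow.

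\begin{lemma}\label{lem:round}
Consider a round of scale $\varphi$, where $\varphi$ is $\lambda$-Lipschitz.
\begin{enumerate}[label=\upshape(\alph*)]
\item If $A$ starts the round at $(y_0,0)$, it pays at least $C|\varphi(y_0)|/\sqrt{1+4\lambda^2C^2}$.
\item For every $y$, an offline schedule can serve the round, starting and ending at $(y,0)$, at cost at most $|\varphi(y)|$.
\item If $\varphi$ is a constant $\tau$, then for all $y,y'$ an offline schedule can serve the round, starting at $(y,0)$ and ending at $(y',0)$, at cost at most $\sqrt{\tau^2+|y'-y|^2}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Let $(y_t,z_t)$ and $u_t$ be the positions of $A$ and $A'$ in the round, so that $z_0=u_0=0$. Put $\varphi_t=\varphi(y_t)$ and
\[
Y=\sum_t|y_t-y_{t-1}|,\qquad Z=\sum_t|z_t-z_{t-1}|.
\]
By the triangle inequality in the plane, $A$ pays at least $\sqrt{Y^2+Z^2}$. By Cauchy--Schwarz, it is therefore enough to prove
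\begin{equation}\label{eq:round}
C|\varphi_0|\le Z+2\lambda CY .
\end{equation}
This is clear if $\lambda Y\ge|\varphi_0|$. Otherwise $|\varphi_t|\ge|\varphi_0|-\lambda Y>0$ for all $t$. Then $z_t=\varphi_tu_t$ throughout the round, and
\[
z_t-z_{t-1}=\varphi_t(u_t-u_{t-1})+(\varphi_t-\varphi_{t-1})u_{t-1}.
\]
Let $t^*$ be the first time at which $A'$ has paid at least $C$ in total. For $t\le t^*$ we have $|u_{t-1}|\le C$, so
\[
|z_t-z_{t-1}|\ge(|\varphi_0|-\lambda Y)\,|u_t-u_{t-1}|-\lambda C\,|y_t-y_{t-1}|.
\]
Summing over $t\le t^*$ gives $Z\ge(|\varphi_0|-\lambda Y)C-\lambda CY$, which is \eqref{eq:round}.

(b) Let $o_0=0,o_1,\dots,o_L=0$ be a schedule of length at most $1$ for $K_1,\dots,K_L$. Use the points $(y,\varphi(y)o_t)$.

(c) With the same $o_t$, choose weights $w_t\ge|o_t-o_{t-1}|$ that sum to $1$. Use the points
\[
\big(y+(w_1+\dots+w_t)(y'-y),\ \tau o_t\big).
\]
They lie in the requested flats, and step $t$ has length at most $w_t\sqrt{\tau^2+|y'-y|^2}$.
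\end{proof}

The next lemma is the inductive step. The case $b=1$ suffices for the linear bound. Larger values of $b$ give shorter inputs, which we need for the results on advice.

\begin{lemma}\label{lem:step}
If $(k,T,C)$ is achievable and $C\ge\sqrt b/2$, then
\[
\big(k+b,\ (15C)^2T,\ C+\sqrt b/200\big)
\]
is achievable.
\end{lemma}

\begin{proof}
Set
\[
h=\Big\lceil\frac{12C}{\sqrt b}\Big\rceil,\qquad \tau=\sqrt{8bh},\qquad \delta=\frac{\tau}{bh^2}.
\]
Since $1\le2C/\sqrt b$, we have $h\le14C/\sqrt b$. We also have
\begin{equation}\label{eq:losses}
\frac{b}{\tau^2}=\frac1{8h},\qquad 2\delta^2C^2=\frac{16C^2}{bh^3}\le\frac1{8h}.
\end{equation}
Fix a deterministic algorithm $A$ in $\R^{b+k}$. The adversary builds a random input in four steps.

\begin{thmsteps}
\item Play one round of constant scale $\tau$.
\item For each coordinate $i=1,\dots,b$, play $h^2$ rounds. At the start of each, draw a fresh uniform sign $\sigma\in\{-1,1\}$ and use the scale $\varphi(y)=\delta(1+\sigma y[i])$. Let $S_i$ be the sum of the $h^2$ signs drawn for coordinate $i$.
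\item Play one round of constant scale $g=\delta\sum_{i=1}^b|S_i|$.
\item Play one round of constant scale $\tau$, and then request $\{0\}$.
\end{thmsteps}

Since $C\ge1/2$, the number of requests is at most
\[
(bh^2+3)T+1\le(196C^2+4)T\le(15C)^2T.
\]

\emph{The offline cost.} Fix any outcome of the signs, and choose $y^*\in\{-1,1\}^b$ with $y^*[i]\,S_i=-|S_i|$ for all $i$. The offline schedule moves its $y$ coordinates from $0$ to $y^*$ during Step 1, holds them there during Steps 2 and 3, and returns them to $0$ during the round of Step 4.

By Lemma \ref{lem:round}(c), Steps 1 and 4 each cost at most $\sqrt{\tau^2+b}\le\tau+b/(2\tau)$. Every scale in Step 2 is nonnegative at $y^*$. By Lemma \ref{lem:round}(b), that step costs at most
\[
\delta\sum_{i=1}^b(h^2-|S_i|)=\tau-g,
\]
and Step 3 costs at most $g$. So for \emph{every} outcome of the signs,
\begin{equation}\label{eq:off}
\OPT\le3\tau+\frac b\tau=\tau\Big(3+\frac1{8h}\Big)=:B.
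\end{equation}

\emph{The online cost.} By Lemma \ref{lem:round}(a) with $\lambda=0$, Steps 1 and 4 each cost $A$ at least $C\tau$, and Step 3 costs it at least $Cg$. We have $\E S_i^2=h^2$ and $\E S_i^4\le3h^4$, so H\"older's inequality gives
\[
\E|S_i|\ge\frac{(\E S_i^2)^{3/2}}{(\E S_i^4)^{1/2}}\ge\frac h2 .
\]
Therefore $\E g\ge\delta bh/2=\tau/(2h)$.

In a round of Step 2, the starting point $(y_0,0)$ of $A$ is determined by the earlier signs. It is thus independent of $\sigma$, and $\E|\varphi(y_0)|\ge\E\varphi(y_0)=\delta$. The scale is $\delta$-Lipschitz. By Lemma \ref{lem:round}(a) and \eqref{eq:losses}, the expected cost of the round is at least
\[
\frac{C\delta}{\sqrt{1+4\delta^2C^2}}\ge C\delta(1-2\delta^2C^2)\ge C\delta\Big(1-\frac1{8h}\Big).
\]
There are $bh^2=\tau/\delta$ such rounds. The total expected cost of $A$ is therefore at least
\begin{equation}\label{eq:on}
C\tau\Big(2+\frac1{2h}+1-\frac1{8h}\Big)=C\tau\Big(3+\frac3{8h}\Big).
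\end{equation}

Fix an outcome of the signs on which $A$ pays at least \eqref{eq:on}. Dividing by \eqref{eq:off}, and using $24h+1\le338C/\sqrt b$, we find that $A$ pays at least $B$ times
\[
C\cdot\frac{24h+3}{24h+1}=C+\frac{2C}{24h+1}\ge C+\frac{\sqrt b}{200}.
\]
The number $B$ does not depend on $A$, so rescaling completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
For $1\le j\le m$ put $C_j=\sqrt b/2+(j-1)\sqrt b/200$. Then $\sqrt b/2\le C_j\le d/2$, so $(15C_j)^2\le(8d)^2$. Also $b+1\le(8d)^2$. Lemmas \ref{lem:base} and \ref{lem:step} show by induction that $(jb,(8d)^{2j},C_j)$ is achievable for each $j\le m$.

Regard $\R^{mb}$ as a subspace of $\R^d$. An algorithm must answer requests in this subspace with points in it, so the first claim follows from $C_m\ge m\sqrt b/200$. For the second claim, take $m=d$ and $b=1$, and apply Lemma \ref{lem:mean}.
\end{proof}

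The conclusion does not depend on the conventions we have chosen. An additive constant in the definition of competitiveness does not help, because the input can be scaled up. If requests must be compact, intersect each flat with the unit ball, which contains an optimal schedule. If they must also have interior, request the $\varepsilon$-neighborhoods of these sets. Projecting the algorithm's answers back costs at most $2\varepsilon$ per request, and we let $\varepsilon\to0$.

\subsection{The Value of Imperfect Advice}

Theorem \ref{thm:main} is stated in terms of the length of the input. We now show that length and prediction error are interchangeable. The intuition is that a prediction taken at a random time is close to OPT, so an algorithm that occasionally starts over from a prediction never faces a long input.

\begin{theorem}\label{thm:horizon}
In every task system and for every positive integer $\eta_0$,
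\[
\rho(\eta_0)\le\alpha(\eta_0)\le4\rho(\eta_0)+3 .
\]
\end{theorem}

The upper bound averages over staggered restarts, as in the fixed horizon control of \cite{LLWA}. Consulting an oracle only periodically was studied in \cite{SE}.

\begin{proof}
An optimal schedule stays within distance $\OPT$ of $x_0$. So any input of at most $\eta_0$ tasks is $\eta_0$-accurate under the predictions $p_t=x_0$. An algorithm can generate these predictions for itself, which proves the first inequality.

For the second, let $A$ be $c$-competitive on inputs of at most $\eta_0$ tasks. The \emph{Restart algorithm} picks $r\in\{1,\dots,\eta_0\}$ uniformly at random and sets $s_i=r+(i-1)\eta_0$ for $i\ge1$. Before time $s_1$ it follows a copy of $A$ started at $q_0=x_0$. From time $s_i$ through time $s_{i+1}-1$ it follows a fresh copy started at $q_i=p_{s_i}$. Each copy sees at most $\eta_0$ tasks.

Fix $r$, and consider only the copies that start before the input ends. Put $s_0=0$, $o_0=x_0$ and $e_i=\dist(q_i,o_{s_i})$. Let $W_i$ be the cost of the optimal schedule on the tasks given to copy $i$, and let $P_i$ be the cost of that copy. Its tasks can be served from $q_i$ at cost at most $e_i+W_i$, so $\E P_i\le c(e_i+W_i)$.

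Copy $i$ finishes within distance $P_i$ of $q_i$. We bound the move to the next copy by routing it through $q_i$ and $q_{i+1}$. The total cost is then at most
\[
2\sum_iP_i+\sum_i\dist(q_i,q_{i+1})\le2\sum_iP_i+\OPT+2\sum_ie_i .
\]
Each time is a restart time with probability $1/\eta_0$, so the mean of $\sum_ie_i$ over $r$ is $\eta/\eta_0$. On every input, accurate or not, the expected cost is therefore at most
\begin{equation}\label{eq:restart}
(2c+1)\,\OPT+(2c+2)\,\eta/\eta_0 .
\end{equation}
On an $\eta_0$-accurate input this is at most $(4c+3)\OPT$.
\end{proof}

\begin{theorem}\label{thm:curve}
For convex tasks in $\R^d$, with $d\ge2$ and $\eta_0\ge2$,
\[
\Omega\Big(\min\Big\{\sqrt{\eta_0},\ \sqrt{\tfrac{d\log\eta_0}{\log d}},\ d\Big\}\Big)
\le\alpha(\eta_0)\le
O\Big(\min\big\{\sqrt{\eta_0},\ \sqrt{d\log\eta_0},\ d\big\}\Big).
\]
The upper bound is achieved deterministically. In particular, $\alpha(\eta_0)=\Theta(\sqrt{\eta_0})$ when $\eta_0\le d$, and $\alpha(\eta_0)=\Theta(d)$ when $\eta_0\ge d^d$.
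\end{theorem}

\begin{proof}
Write $T=\eta_0$. By Theorem \ref{thm:horizon} it suffices to bound $\rho(T)$, and by Lemma \ref{lem:mean} randomization makes no difference. The upper bound is Lemma \ref{lem:upper}. For the lower bound there are two cases.

\medskip\noindent\textbf{Case 1:} $T<(8d)^2$. The hyperplanes in the proof of Lemma \ref{lem:base}, with $b=\min\{T,d\}$ and without the last request, give $\rho(T)\ge\sqrt{\min\{T,d\}}$. This is enough because $\log T/\log d\le8$.

\medskip\noindent\textbf{Case 2:} $T\ge(8d)^2$. Take
\[
m=\min\Big\{d,\Big\lfloor\frac{\log T}{2\log(8d)}\Big\rfloor\Big\},\qquad b=\lfloor d/m\rfloor .
\]
Then $m\ge1$ and $(8d)^{2m}\le T$. Moreover $m\ge\min\{d,\log T/(16\log d)\}$ and $b\ge d/(2m)$. Theorem \ref{thm:main} gives $\rho(T)\ge m\sqrt b/200\ge\sqrt{md}/300$, as required.
\end{proof}

\subsection{Adjusting For Robustness}

The oracle may break its promise that $\eta\le\eta_0\cdot\OPT$. A standard doubling argument \cite{FRR,ACEPS} protects against this, and Theorem \ref{thm:main} shows that the protection is optimal up to a constant factor.

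\begin{theorem}\label{thm:robust}
For convex tasks in $\R^d$ and every $\eta_0\ge2$, there is a deterministic algorithm whose cost on every input is
\[
O\Big(\min\Big\{\min\{\sqrt{\eta_0},\sqrt{d\log\eta_0}\}\cdot\big(\OPT+\eta/\eta_0\big),\ \ d\cdot\OPT\Big\}\Big).
\]
No algorithm with an oracle is better than $d/200$ competitive on all inputs.
\end{theorem}

\begin{proof}
The lower bound is Theorem \ref{thm:main} with the predictions $p_t=x_0$.

For the upper bound, simulate two deterministic algorithms. The first is the Restart algorithm, built from Lemma \ref{lem:upper} and averaged as in Lemma \ref{lem:mean}. By \eqref{eq:restart} it satisfies the first bound. The second is the $3(d+1)$-competitive algorithm of Lemma \ref{lem:upper}. Follow one of them, and switch whenever its total cost, including the current task, is more than twice that of the other.

Let $M_t$ be the smaller of the two totals at time $t$, and let $M$ be its final value. The algorithm followed at time $t$ has total at most $2M_t$. Routing every switch through $x_0$ shows that a maximal interval without a switch, ending at time $t$, costs at most $4M_t$.

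If we leave an algorithm at time $t$, its total exceeds $2M_t$. When we return to it at time $t'$, its total equals $M_{t'}$, so $M_{t'}>2M_t$. The values of $M_t$ at the switches therefore sum to at most $2M$. Every interval but the last ends just before a switch, so we pay at most $4(2M+M)=12M$.
\end{proof}

\subsection{Comment on Other Norms}

The proof of Theorem \ref{thm:main} relies on the Pythagorean theorem, but its conclusion holds for every norm. The reason is that hard inputs can be transferred from subspaces and from quotients. We use Milman's quotient of subspace theorem \cite{Mil} in the following form. There is an absolute constant $D$ such that every $d$-dimensional real normed space $X$ has subspaces $F\subset E\subseteq X$ for which $E/F$ has dimension $k\ge d/2$ and Banach--Mazur distance at most $D$ from $\R^k$.

\begin{theorem}\label{thm:norms}
In every $d$-dimensional real normed space, the optimal competitive ratio for chasing flats, convex sets, or convex functions is $\Theta(d)$, for deterministic and for randomized algorithms. The implied constants do not depend on the space.
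\end{theorem}

\begin{proof}
The upper bound is Lemma \ref{lem:upper}. For the lower bound, Lemma \ref{lem:mean} lets us fix a deterministic algorithm $A$ that chases flats in $X$. Take $E$ and $F$ as above, and identify $E/F$ linearly with $\R^k$ so that
\[
|v|\le\|v\|_{E/F}\le D|v| .
\]
Let $\pi:E\to\R^k$ be the quotient map. Define an algorithm $A'$ in $\R^k$ that passes each flat $K$ to $A$ as the flat $\pi^{-1}(K)\subseteq E$, and applies $\pi$ to the answer. Since $|\pi(x)|\le\|x\|$, the algorithm $A$ pays at least as much as $A'$.

By Theorem \ref{thm:main}, some sequence costs $A'$ at least $k/200$ and has a schedule of Euclidean length at most $1$. Each step $v$ of that schedule has a preimage in $E$ of norm $\|v\|_{E/F}\le D|v|$. The partial sums of these preimages serve the requests given to $A$ at cost at most $D$. Hence the ratio of $A$ is at least $d/(400D)$.
\end{proof}

\section{Conclusion}

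Convex task systems have competitive ratio $\Theta(d)$ in every normed space, so the algorithms of \cite{AGGT,Sel} are optimal up to a constant factor. In any task system, an oracle with relative error $\eta_0$ has the same effect, up to a constant factor, as limiting the input to $\eta_0$ tasks. In Euclidean space, advice therefore remains useful until its error is exponential in the dimension, and it improves the ratio by at most a constant factor once the error reaches $d^d$.

\subsection{Future Work}

We have not closed the factor $O(\sqrt{\log d})$ in Theorem \ref{thm:curve} for $d<\eta_0<d^d$. It arises because each level of our recursion multiplies the input length by a polynomial in $d$, so we do not know whether $2^{O(d)}$ requests already force a linear ratio. We have not optimized the constant $1/200$, and the leading constant in Euclidean space is open. Finally, the Restart algorithm is told $\eta_0$. It would be interesting to know whether one algorithm can achieve $O(\alpha(\eta_0))$ for all $\eta_0$ at once.

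\end{document}
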